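# Backward errors in the joint deflation of zero and infinite eigenvalues of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial eigensolvers remove zero and infinite eigenvalues by two sequences of rank decisions. Suppose that a perturbation of size $\varepsilon$ produces the rank deficiencies required by $s\ge1$ steps at zero, and that another one produces those required by $t\ge1$ steps at infinity. We ask how large a single perturbation must be to produce both. For a polynomial of degree $d$, nothing is lost if $s+t\le d+1$. Otherwise, if the coefficients have spectral norm at most one, a norm-wise perturbation of size $K\varepsilon^{1/(s+t-d)}$ suffices. Here $K$ is independent of the dimension, and the perturbed polynomial is allowed to be singular. The exponent is sharp for all such $d,s,t$. For errors relative to each coefficient, or to each of its columns, no uniform bound tending to zero with $\varepsilon$ exists when $d\ge3$ and $s+t\ge d+2$. For $s+t=d+2$, the square root bound holds for errors relative to any positive log-concave majorant of the coefficient norms. Thus, for quartics, five steps in total can always be justified separately at the two ends, and six cannot.

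## 1 Introduction and preliminaries

We study the backward error of removing both the zero and the infinite eigenvalues from the problem
$$
P(\lambda)x=(P_0+\lambda P_1+\dots+\lambda^dP_d)x=0,\qquad P_i\in\mathbb C^{n\times n},\quad d\ge1 .
$$
Such a deflation precedes the QZ iterations in the quadratic solvers `quadeig` [10] and `kvadeig` [5], and in the quartic solver `kvarteig` of Drmač and Šain Glibić [6].

The last of these makes its first decisions on the zero eigenvalues from $P_0,P_1$, and, independently, on the infinite ones from $P_4,P_3$. It may then take further steps at zero. Afterwards it deflates infinite eigenvalues using the counts obtained at the start [6, §3.2.3]. Its error analysis treats two steps at one end [6, §5].

This design raises a question. If each set of decisions is exact for some nearby polynomial, is there one nearby polynomial for which both are exact? When there is not, no algorithm can honour both with a small backward error.

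### 1.1 Rank decisions

The leading coefficient may vanish; $d$ is fixed, and $\operatorname{rev}P(\lambda)=\lambda^dP(1/\lambda)$. Pencils are reversed with $d=1$. We put $\|P\|=\max_i\|P_i\|_2$. The norm of a vector polynomial is the Euclidean norm of its coefficient vector.

Let $V_j^n$ be the space of $n$-vector polynomials modulo $\lambda^j$. Let $T_j(P)$ be the block Toeplitz matrix of multiplication by $P$ on $V_j^n$, so that $\|T_j(P)\|_2\le(d+1)\|P\|$. Define
$$
\nu_j(P)=\dim\ker T_j(P),\qquad \nu_0(P)=0 .
$$
These definitions also apply to rectangular polynomials with $n$ columns.

If $P$ is regular and has Jordan blocks of sizes $k_1,k_2,\dots$ at zero, the local Smith form [9] gives $\nu_j(P)=\sum_i\min(j,k_i)$. This is the number of zero eigenvalues removed by $j$ steps of the staircase algorithm [15]. If $P$ is singular, then $\nu_j(P)\ge j$ for all $j$.

The outcome of $s\ge1$ steps at zero and $t\ge1$ steps at infinity is described by integers $\kappa_j,\kappa_j'\in[0,jn]$ and the sets
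$$
\mathcal Z=\{Q:\ \nu_j(Q)\ge\kappa_j,\ j\le s\},\qquad
\mathcal I=\{Q:\ \nu_j(\operatorname{rev}Q)\ge\kappa'_j,\ j\le t\}.
$$
We call $s$ and $t$ their *depths*. Both sets are closed and contain $Q=0$. They admit singular polynomials, and Jordan structures more degenerate than the detected ones.

### 1.2 Measures of the backward error

For weights $\alpha_i\ge0$, let $\operatorname{dist}_\alpha(P,\mathcal S)$ be the least $\eta$ such that some $Q\in\mathcal S$ satisfies $\|Q_i-P_i\|_2\le\eta\alpha_i$ for all $i$. Following the terminology of [6], we use three measures.

- The *weak* norm-wise distance $\operatorname{dist}$ has all $\alpha_i=1$. It is used with $\|P\|\le1$.
- The *strong* distance $\operatorname{dist}_{\rm str}$ has $\alpha_i=\|P_i\|_2$.
- The *column-wise* distance $\operatorname{dist}_{\rm col}$ instead requires $\|(Q_i-P_i)e_k\|_2\le\eta\|P_ie_k\|_2$ for all $i,k$.

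Note that $\operatorname{dist}_{\rm str}\le\sqrt n\operatorname{dist}_{\rm col}$.

An intermediate choice is a majorant $\alpha_i\ge\|P_i\|_2$ that is *log-concave*, meaning $\alpha_i^2\ge\alpha_{i-1}\alpha_{i+1}$. The least such majorant is given by the Newton polygon. It underlies the min-max backward error of Tisseur and Van Barel [14].

Throughout, $K$ and $c$ denote positive constants that depend only on $d,s,t$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

### 1.3 Related work

Das and Bora [3] use block Toeplitz matrices to study the distance to a prescribed elementary divisor at one point. Karow and Mengi [11] treat several prescribed finite eigenvalues, with the constant coefficient perturbed. See [12] for a recent survey of nearness problems.

Gnazzo and Robol [8] give the joint backward error of a fixed set of approximate eigenpairs. In our question the eigenvectors and Jordan chains are free to change. Pérez [13] studies coefficient-wise backward errors of individual eigenpairs. Edelman and Ma [7] explain why the staircase algorithm can miss a nearby structure. The obstruction studied here is different, because the joint structure need not be nearby at all.

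For fixed $n$ and $\|P\|\le1$, the Łojasiewicz inequality [1] bounds $\operatorname{dist}(P,\mathcal Z\cap\mathcal I)$ by a multiple of some power of the larger separate distance. It gives neither the best exponent nor independence of $n$. We are not aware of an earlier quantitative comparison of these three distances.

## 2 The two deflations taken together

In any one of the measures above, let $\varepsilon$ be the larger of the distances from $P$ to $\mathcal Z$ and to $\mathcal I$. Let $P^0\in\mathcal Z$ and $P^\infty\in\mathcal I$ be within $\varepsilon$ of $P$.

### 2.1 Decisions based on disjoint coefficients

Membership in $\mathcal Z$ involves only the first $s$ coefficients, and membership in $\mathcal I$ only the last $t$. If $s+t\le d+1$, take $Q_i=P_i^0$ for $i<s$ and $Q_i=P_i^\infty$ for $i\ge s$. Then $Q\in\mathcal Z\cap\mathcal I$, so the joint distance equals $\varepsilon$ in every measure. This covers the first two steps at both ends in `kvarteig`.

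### 2.2 Why are two small backward errors not enough?

**Example 1.** Let $d=4$, $s+t=6$ and $\kappa_j=\kappa'_j=j$. With $u(\lambda)=1+\lambda+\dots+\lambda^4$ and $0<\delta\le1$, put
$$
P(\lambda)=\begin{pmatrix}\delta&u(\lambda)\\0&\delta\lambda^{s-1}\end{pmatrix},\qquad
P^0(\lambda)=\begin{pmatrix}\delta&u(\lambda)\\\delta^2\lambda^{s-1}&\delta\lambda^{s-1}\end{pmatrix}.
$$
All five coefficients have norm $1+O(\delta)$. From $\det P=\delta^2\lambda^{s-1}$ we get $P\in\mathcal I$. From $\det P^0=\delta^2\lambda^{s-1}(1-u)$ we get $P^0\in\mathcal Z$. Hence $\varepsilon\le\delta^2$.

Now let $Q=(q_{ij})\in\mathcal Z\cap\mathcal I$ satisfy $\|Q-P\|\le\eta\delta$, with $\eta$ small. Then $\det Q=\lambda^sh(\lambda)$, where $\deg h\le2$ or $h=0$. The entry $q_{12}$ has four simple roots $\omega$, close to those of $u$. At these roots $\det Q=q_{11}q_{22}$. The residues of $h/q_{12}$ sum to zero, so
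$$
0=\sum_{q_{12}(\omega)=0}\frac{q_{11}(\omega)q_{22}(\omega)}{\delta^2\omega^sq_{12}'(\omega)}
=\sum_{u(\omega)=0}\frac1{\omega u'(\omega)}+O(\eta)=-1+O(\eta).
$$
This is impossible for small $\eta$. The joint distance is therefore at least $c\delta$.

So two decisions that are each correct at the level $10^{-16}$ can together require a perturbation of order $10^{-8}$, even for well scaled coefficients.

### 2.3 Outline of the paper

Example 1 is close to a singular polynomial, and in the weak measure this is the only cause of a loss. In §3 we construct a staircase reduction that carries approximate Jordan chains from both ends. Nearly null columns are set to zero, and the chains that use them are discarded. The zero columns supply as many chains as were discarded, so the truncation error never enters the later steps. This makes the exponent depend only on the number of steps.

In §4 we prove the upper bounds (Theorems 1 and 2). In §5 we prove their sharpness and the failure in the strong and column-wise measures (Theorems 3 and 4). For quartics the results are as follows.

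| Measure | $s+t\le5$ | $s+t=6$ | $s+t\ge7$ |
|---|---|---|---|
| weak | $\varepsilon$ | $K\varepsilon^{1/2}$, sharp | $K\varepsilon^{1/(s+t-4)}$, sharp |
| positive log-concave majorant | $\varepsilon$ | $K\varepsilon^{1/2}$, sharp | not settled here |
| strong or column-wise | $\varepsilon$ | need not tend to $0$ with $\varepsilon$ | need not tend to $0$ with $\varepsilon$ |

## 3 The two-sided reduction

### 3.1 Certificates

A *chain space* of depth $s$ is a subspace $M\subset V_s^n$ with $\lambda M\subset M$. Put
$$
m_j(M)=\dim\{x\in M:\ \lambda^jx=0\},\qquad0\le j\le s .
$$
For $M=\ker T_s(Q)$ we have $m_j(M)=\nu_j(Q)$.

An *$\varepsilon$-certificate* of depth $(s,t)$ for $P$ is a pair of chain spaces $M,M'$, of depths $s$ and $t$, such that
$$
\|T_s(P)x\|\le\varepsilon\|x\|\quad(x\in M),\qquad
\|T_t(\operatorname{rev}P)y\|\le\varepsilon\|y\|\quad(y\in M').
$$
We say that $Q$ *realizes* the certificate if $\nu_j(Q)\ge m_j(M)$ for $j\le s$ and $\nu_j(\operatorname{rev}Q)\ge m_j(M')$ for $j\le t$.

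For a subspace $N\subset\mathbb C^n$, let $M_N$ be the chain space of those $x\in M$ whose coefficients are all orthogonal to $N$. If $\lambda^jx=0$, only the last $j$ coefficients of $x$ can be nonzero. Hence
$$
m_j(M_N)\ge m_j(M)-j\dim N. \tag{1}
$$

### 3.2 One step of the reduction

The pencils here may be rectangular or void. We call a pencil *deficient* if its columns are linearly dependent over $\mathbb C(\lambda)$. For $e\ge1$ put
$$
\mu_e(L)=\inf\{\|Lx\|:\ \deg x<e,\ \|x\|=1\},
$$
where the product $Lx$ is not truncated. Both deficiency and $\mu_e$ are unchanged by reversal.

**Proposition 1.** *Let $L=L_0+\lambda L_1$, with $\|L\|\le1$, have an $\varepsilon$-certificate $(M,M')$ of depth $(s,t)$, $s\ge2$. Let $0<\tau\le1$ and $4\varepsilon\le\tau$. Then there are a pencil $L'$ with $\|L'\|\le1$, a $(12\varepsilon/\tau)$-certificate of depth $(s-1,t)$ for $L'$, and a number $\chi\in\{0,1\}$ with the following properties.*

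*(i) If $\widetilde L'$ realizes the new certificate, then some pencil $\widetilde L$ realizes $(M,M')$ and satisfies*
$$
\|\widetilde L-L\|\le\|\widetilde L'-L'\|+\varepsilon+\chi\tau .
$$
*If $\chi=1$ or $\widetilde L'$ is deficient, then $\widetilde L$ is deficient.*

*(ii) If $\mu_e(L)\ge2\tau$, then $\chi=0$. If also $e\ge2$, then $\mu_{e-1}(L')\ge\mu_e(L)-\varepsilon$.*

*Proof.* Write $\Pi$ for orthogonal projectors. Let $X=\{v:\lambda^{s-1}v\in M\}$, so that $\|L_0\Pi_X\|_2\le\varepsilon$. The SVD of $L_1|_X$ gives an orthogonal splitting $X=N\oplus X_1$ with $\|L_1v\|\le\tau\|v\|$ on $N$ and $\|L_1v\|\ge\tau\|v\|$ on $X_1$. Put $k=\dim N$ and $h=\dim X_1$. Set $\chi=1$ if $k>0$, and $\chi=0$ otherwise.

Choose orthonormal bases adapted to $N\oplus X_1\oplus X^\perp$ and to $L_1X_1\oplus(L_1X_1)^\perp$. In these bases,
$$
\widehat L=L_0(I-\Pi_X)+\lambda L_1(I-\Pi_N)
=\begin{pmatrix}0&\lambda R&G(\lambda)\\0&0&L'(\lambda)\end{pmatrix}. \tag{2}
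$$
Here $R$ is $h\times h$ with $\sigma_{\min}(R)\ge\tau$, and $\|G\|,\|L'\|\le1$. On vectors orthogonal to $N$, the difference $L-\widehat L$ acts as $L_0\Pi_X$. Therefore $(M_N,M'_N)$ is a $2\varepsilon$-certificate for $\widehat L$.

Consider first $x=(0,a,b)\in M_N$, and suppose that the coefficient of $\lambda^{s-1}$ in $a$ is zero. The first block row of (2) gives $\tau\|a\|\le2\varepsilon\|x\|+2\|b\|$. Thus $\tau\|x\|\le2\varepsilon\|x\|+3\|b\|$. Using $4\varepsilon\le\tau$ and then the second block row, we obtain
$$
\|x\|\le\frac6\tau\|b\|,\qquad \|T_s(L')b\|\le\frac{12\varepsilon}\tau\|b\|. \tag{3}
$$
Since $\lambda^{s-1}X_1\subset M_N$, every element of $M_N$ can be brought to this form without changing $b$.

If $x\in M$ and $\lambda^jx=0$, then the coefficient of $\lambda^{s-j}$ in $x$ lies in $X$, because $\lambda^{j-1}x\in M$. In particular $b(0)=0$ for every $x\in M_N$. So $\pi(x)=b/\lambda$ is defined modulo $\lambda^{s-1}$. The map $\pi$ commutes with multiplication by $\lambda$, and $\lambda^jx=0$ implies $\lambda^{j-1}\pi(x)=0$. By (3), its kernel is $\lambda^{s-1}X_1$, and its image has residual at most $12\varepsilon/\tau$ for $L'$. With (1), this gives
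$$
m_{j-1}(\pi M_N)\ge m_j(M)-jk-h,\qquad1\le j\le s. \tag{4}
$$

Next let $x=(0,a,b)\in M'_N$. The first block row of $\operatorname{rev}\widehat L$ is $(0,R,\operatorname{rev}G)$. So (3) holds for every such $x$, with $T_t(\operatorname{rev}L')$ in place of $T_s(L')$. The map $\pi'(x)=b$ is therefore injective, and
$$
m_j(\pi'M'_N)\ge m_j(M')-jk,\qquad1\le j\le t. \tag{5}
$$
The new certificate is $(\pi M_N,\pi'M'_N)$.

To prove (i), let $\widetilde L$ be the pencil (2) with $\widetilde L'$ in place of $L'$. The norm bound and the assertion on deficiency are immediate. For $b\in\ker T_{j-1}(\widetilde L')$, $v\in\mathbb C^h$ and $z\in V_j^k$, the vector
$$
(z,\ -R^{-1}Gb+\lambda^{j-1}v,\ \lambda b)
$$
lies in $\ker T_j(\widetilde L)$. In the reversed pencil, the invertible block $R$ can be eliminated. Hence
$$
\nu_j(\widetilde L)\ge jk+h+\nu_{j-1}(\widetilde L'),\qquad
\nu_j(\operatorname{rev}\widetilde L)=jk+\nu_j(\operatorname{rev}\widetilde L').
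$$
By (4) and (5), $\widetilde L$ realizes $(M,M')$.

To prove (ii), note that a unit vector $v\in N$ would give $\mu_e(L)\le\|Lv\|\le\varepsilon+\tau<2\tau$. So $N=\{0\}$. If $\deg b<e-1$, then $x=(-R^{-1}Gb,\lambda b)$ has degree less than $e$, and $\widehat Lx=(0,\lambda L'b)$. Consequently
$$
\|L'b\|\ge(\mu_e(L)-\varepsilon)\|x\|\ge(\mu_e(L)-\varepsilon)\|b\|. \qquad\square
$$

Applied to $\operatorname{rev}L$, the proposition reduces $t$ instead of $s$.

### 3.3 From the polynomial to the linearization and back

For $z=(z_0,\dots,z_{d-1})$, with blocks of size $n$, define
$$
H(\lambda)z=\sum_{i<d}P_iz_i+\lambda P_dz_{d-1},\qquad
J(\lambda)z=(\lambda z_{i-1}-z_i)_{i=1}^{d-1},\qquad
L=\frac1{\sqrt{d+1}}\begin{pmatrix}H\\J\end{pmatrix}.
$$
This is a scaled companion pencil. With $\Lambda=(I,\lambda I,\dots,\lambda^{d-1}I)^T$ we have $H\Lambda=P$ and $J\Lambda=0$.

Part (iii) of the next proposition is known in substance from Van Dooren and Dewilde [16]. We follow the dual basis argument of Dopico, Lawrence, Pérez and Van Dooren [4], and include it to show that the constants do not depend on $n$.

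**Proposition 2.** *Let $\|P\|\le1$. There is $c_d\in(0,1]$, depending only on $d$, such that the following hold.*

*(i) $\|L\|\le1$, and $\mu_{d-1}(L)\ge c_d$ if $d\ge2$.*

*(ii) An $\varepsilon$-certificate for $P$ yields one for $L$, with the same depths and the same numbers $m_j$.*

*(iii) If $\|\widetilde L-L\|\le c_d$, there is $Q$ of degree at most $d$ with $\|Q-P\|\le K\|\widetilde L-L\|$ such that $\nu_j(Q)=\nu_j(\widetilde L)$ and $\nu_j(\operatorname{rev}Q)=\nu_j(\operatorname{rev}\widetilde L)$ for all $j$.*

*Proof.* The case $d=1$ is trivial, so let $d\ge2$.

(i) The coefficients of $H$ have norm at most $\sqrt d$, and those of $J$ have norm one. Hence $\|L\|\le1$. The equation $Jz=0$ forces $z=\Lambda z_0$. So multiplication by $J$ is injective on vector polynomials of degree less than $d-1$. Its matrix is the Kronecker product of a fixed matrix with $I_n$, and its smallest singular value is independent of $n$.

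(ii) Use $\Lambda M$ and $(\operatorname{rev}\Lambda)M'$, where $\operatorname{rev}\Lambda=\lambda^{d-1}\Lambda(1/\lambda)$. Both multipliers contain an identity block, so they do not decrease norms.

(iii) Partition $\widetilde L$ into $\widetilde H,\widetilde J$ in the same way as $L$, and put $\eta=\|\widetilde L-L\|$. Let $\mathcal J$ be multiplication by $J$, from degree at most $d-1$ to degree at most $d$. Its kernel has dimension $n$. Its rank is therefore $(d^2-1)n$, so it is onto. As in (i), the norm of its pseudoinverse depends only on $d$.

For small $c_d$, the corresponding map $\widetilde{\mathcal J}$ is onto and $\|\widetilde{\mathcal J}^\dagger\|_2\le K$. Identify $\Lambda$ with its stacked coefficients and set
$$
\widetilde\Lambda=\Lambda-\widetilde{\mathcal J}^\dagger\widetilde{\mathcal J}\Lambda,\qquad Q=\widetilde H\widetilde\Lambda .
$$
Then $\widetilde J\widetilde\Lambda=0$, $\|\widetilde\Lambda-\Lambda\|\le K\eta$ and $\|Q-P\|\le K\eta$.

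For small $c_d$, the matrix $\widetilde J(0)$ has full row rank and $\widetilde\Lambda(0)$ has full column rank. Hence $\ker T_j(\widetilde J)$ has dimension $jn$, and $T_j(\widetilde\Lambda)$ maps $V_j^n$ bijectively onto it. It follows that $\nu_j(\widetilde L)=\nu_j(Q)$. The same argument applies to the reversals. $\square$

## 4 Backward error analysis

### 4.1 The weak norm-wise error

**Theorem 1.** *Let $\|P\|\le1$, and let $\mathcal Z,\mathcal I$ have depths $s,t\ge1$. Put*
$$
q=\max(1,s+t-d),\qquad \varepsilon=\max\{\operatorname{dist}(P,\mathcal Z),\operatorname{dist}(P,\mathcal I)\}.
$$
*Then*
$$
\operatorname{dist}(P,\mathcal Z\cap\mathcal I)\le K\varepsilon^{1/q}. \tag{6}
$$
*If $P$ is at distance $\sigma>0$ from the singular polynomials, then also*
$$
\operatorname{dist}(P,\mathcal Z\cap\mathcal I)\le K\varepsilon/\sigma^{q-1}. \tag{7}
$$
*If $\varepsilon\le c\sigma^q$, the distance in (7) is attained by a regular polynomial. The constants depend only on $d,s,t$.*

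*Proof.* By §2.1 we may assume $q\ge2$, and by closedness we may assume $\varepsilon>0$. The spaces $\ker T_s(P^0)$ and $\ker T_t(\operatorname{rev}P^\infty)$ form a $(d+1)\varepsilon$-certificate for $P$. Any polynomial realizing it belongs to $\mathcal Z\cap\mathcal I$. Transfer this certificate to $L$ by Proposition 2(ii).

Let $c_0\le1$ be a sufficiently small constant, and suppose that
$$
0<\tau\le c_0,\qquad\varepsilon\le c_0\tau^q. \tag{8}
$$
Apply Proposition 1 repeatedly, to the current pencil or its reversal, until the depth is $(1,1)$. This takes $s+t-2=(d-1)+(q-1)$ steps. The constants $K$ in the estimates for these steps do not depend on $c_0$.

In the first $d-1$ steps use the threshold $c_d/4$. The residuals stay below $K\varepsilon$, so these steps are admissible. By Propositions 2(i) and 1(ii), before step $i$ the current pencil has
$$
\mu_{d-i}\ge c_d-K\varepsilon\ge c_d/2 .
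$$
Hence $\chi=0$ in all these steps.

In the remaining $q-1$ steps use the threshold $\tau$. After $k$ of them the residual is at most $K\varepsilon/\tau^k$. By (8) this is at most $\tau/4$, so these steps are admissible too.

A certificate of depth $(1,1)$ consists of two subspaces. The constant coefficient of the final pencil has norm at most $K\varepsilon/\tau^{q-1}$ on the first, and its leading coefficient has the same bound on the second. Setting each coefficient to zero on its subspace, and leaving it unchanged on the orthogonal complement, realizes the certificate.

Going back through Proposition 1(i), we obtain $\widetilde L$ that realizes the initial certificate and satisfies
$$
\|\widetilde L-L\|\le K\varepsilon/\tau^{q-1}+(q-1)\tau\le K\tau\le c_d .
$$
If $\widetilde L$ is regular, then $\chi=0$ in every step, and the term $(q-1)\tau$ is absent.

Proposition 2(iii) now gives $Q\in\mathcal Z\cap\mathcal I$. Since $Q$ and $\widetilde L$ have the same numbers $\nu_j$, one is regular exactly when the other is. Thus, for a constant $K_1$,
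$$
\|Q-P\|\le K_1\tau,\qquad\text{and}\qquad
\|Q-P\|\le K_1\varepsilon/\tau^{q-1}\ \text{ if $Q$ is regular}. \tag{9}
$$

If $\varepsilon\le c_0^{q+1}$, the choice $\tau=(\varepsilon/c_0)^{1/q}$ gives (6). For larger $\varepsilon$, take $Q=0$.

For (7), note that $\sigma\le1$, and choose $\tau=\sigma\min\{c_0,1/(2K_1)\}$. If (8) holds, then $\|Q-P\|\le\sigma/2$. So $Q$ is regular, and (9) gives (7). Otherwise $\varepsilon\ge c\sigma^q$, and (7) follows from (6).

Finally, for every $q\ge1$, the right side of (7) is less than $\sigma$ when $\varepsilon\le c\sigma^q$ with $c$ small. This proves the last assertion. $\square$

**Remark 1.** For $q\ge2$ the proof uses only a certificate. It therefore applies to spaces of computed Jordan chains with residual $\varepsilon$ in the sense of §3.1, without knowledge of $P^0$ and $P^\infty$. A computable lower bound for $\sigma$ is $\sigma_{\min}(P(z))/(d+1)$, for any $z$ with $|z|=1$.

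### 4.2 One shared coefficient and log-concave weights

When $s+t=d+2$, the two sets of decisions share exactly one coefficient. In this case we can allow coefficients of very different sizes, and a single singular value controls the loss.

**Theorem 2.** *Let $s+t=d+2$, with $s,t\ge1$. Let $\alpha$ be positive and log-concave, with $\|P_i\|_2\le\alpha_i$. Put*
$$
\varepsilon=\max\{\operatorname{dist}_\alpha(P,\mathcal Z),\operatorname{dist}_\alpha(P,\mathcal I)\},\qquad
S=\begin{pmatrix}P_0/\alpha_0\\ \vdots\\ P_d/\alpha_d\end{pmatrix},\qquad
\mu=\sigma_{\min}(S).
$$
*Then $\operatorname{dist}_\alpha(P,\mathcal Z\cap\mathcal I)\le K\sqrt\varepsilon$. If $\mu>0$, this distance is also at most $K\varepsilon/\mu$. The constant depends only on $d$.*

*Proof.* We first prove the second bound, allowing $P$ to have fewer columns than rows. We construct $Q$ such that $T_s(Q)$ annihilates $M=\ker T_s(P^0)$ and $T_t(\operatorname{rev}Q)$ annihilates $M'=\ker T_t(\operatorname{rev}P^\infty)$. We may assume $2\sqrt{d+1}\,\varepsilon\le\mu$, since otherwise $Q=0$ will do. Note that $\mu\le\sqrt{d+1}$, so $\varepsilon\le1$.

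Let $p=s-1$. For $x=\sum\lambda^jx_j\in M$ and $y=\sum\lambda^jy_j\in M'$, define vectors with $d+1$ blocks:
$$
w(x)=(\alpha_0x_p,\dots,\alpha_px_0,0,\dots,0),\qquad
w'(y)=(0,\dots,0,\alpha_py_0,\dots,\alpha_dy_{d-p}).
$$
Let $\mathbf P$ be the block row $(P_0/\alpha_0,\dots,P_d/\alpha_d)$. The corresponding block rows of $P^0$ and $P^\infty$ annihilate $w(x)$ and $w'(y)$, respectively. Hence
$$
\|\mathbf P(w(x)-w'(y))\|\le K\varepsilon\,(\|w(x)\|+\|w'(y)\|). \tag{10}
$$

Put $\theta=\|w(x)-w'(y)\|$. For $i\le p$, the chain equations give $P_i^0x_0=-\sum_{l<i}P_l^0x_{i-l}$. For each term of this sum, log-concavity gives
$$
\|P^0_lx_{i-l}\|\le\frac{2\alpha_l\,\theta}{\alpha_{p-i+l}}\le\frac{2\alpha_i\,\theta}{\alpha_p}.
$$
For $i\ge p$ we have $P_i^\infty y_0=-\sum_{l>i}P_l^\infty y_{l-i}$. The same two inequalities hold for its terms. Also $\alpha_p\|x_0-y_0\|\le\theta$. Together these estimates show that
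$$
\|P_ix_0\|/\alpha_i\le\varepsilon\|x_0\|+K\theta/\alpha_p,\qquad0\le i\le d .
$$
By the definition of $\mu$ and the assumption on $\varepsilon$, we get $\alpha_p\|x_0\|\le K\theta/\mu$. Therefore $\|w(x)\|+\|w'(y)\|\le K\theta/\mu$.

Let $W=w(M)+w'(M')$. By (10), $\|\mathbf P\Pi_W\|_2\le K\varepsilon/\mu$. Define $Q$ by
$$
(Q_0/\alpha_0,\dots,Q_d/\alpha_d)=\mathbf P(I-\Pi_W).
$$
The coefficient of $\lambda^p$ in $Qx$ vanishes for every $x\in M$. Applying this to $\lambda x,\dots,\lambda^px$ shows that $T_s(Q)x=0$. The argument for $M'$ is the same. This proves the second bound.

For the first bound, assume $\varepsilon>0$. Use the SVD of $S$ to split $\mathbb C^n=N\oplus N^\perp$, with $\|Sv\|\le\sqrt\varepsilon\|v\|$ on $N$ and $\|Sv\|\ge\sqrt\varepsilon\|v\|$ on $N^\perp$. Apply the construction above to the restrictions of $P,P^0,P^\infty$ to $N^\perp$. Their chain spaces are $M_N$ and $M'_N$, and the cost is at most $K\sqrt\varepsilon$.

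Extend the resulting polynomial by zero on $N$, at a further cost of at most $\sqrt\varepsilon$. The extension $Q$ satisfies, by (1),
$$
\nu_j(Q)\ge m_j(M_N)+j\dim N\ge m_j(M)\ge\kappa_j .
$$
The same holds at infinity, so $Q\in\mathcal Z\cap\mathcal I$. $\square$

**Remark 2.** For a quartic, Theorem 2 gives a simple test for a third step at both ends. Up to a constant factor, the two decisions can be combined without loss unless the five weighted coefficients nearly share a null vector.

## 5 Extremal examples

### 5.1 Sharpness of the exponents

**Theorem 3.** *Let $d,s,t\ge1$ and $q=s+t-d\ge2$. There are a dimension $n$, sets $\mathcal Z,\mathcal I$ of depths $s,t$, and, for all small $\delta>0$, regular polynomials $P$ with $\|P\|=1$ such that*
$$
P\in\mathcal I,\qquad\operatorname{dist}(P,\mathcal Z)\le\delta^q,\qquad
\operatorname{dist}(P,\mathcal Z\cap\mathcal I)\ge c\delta,\qquad\sigma\ge c\delta .
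$$
*All coefficients of $P$ have norm $1+O(\delta)$. Consequently, the exponent $1/q$ in (6) cannot be increased, and the exponent $q-1$ in (7) cannot be decreased.*

*Proof.* Choose integers $a,b\ge0$ with $a+b=d-1$ such that $k=s-a$ and $l=t-b$ are positive. Then $k+l=q+1\ge3$. By the symmetry of reversal we may assume $l\ge2$, that is, $k\le q-1$.

For $f(\lambda)=\sum_{i<q}f_i(1-\lambda)^i$, define the $q\times q$ pencil
$$
F_f(\lambda)=\begin{pmatrix}
\delta&\lambda-1&&\\
&\ddots&\ddots&\\
&&\delta&\lambda-1\\
\delta^qf_{q-1}&\cdots&\delta^2f_1&\delta f_0
\end{pmatrix}.
$$
Expansion along the last row gives $\det F_f=\delta^qf$. Take
$$
g=\sum_{i<k}\binom{q-1}{i}(-\lambda)^i,\qquad f=g-(1-\lambda)^{q-1}.
$$
Then $g(1)=(-1)^{k-1}\binom{q-2}{k-1}$ is a nonzero integer. The pencils $F_f$ and $F_g$ differ by $\delta^q$ in one entry.

The pencil $F_f$ has $k$ zero eigenvalues, and $F_g$ has $q-(k-1)=l$ infinite eigenvalues. Because of the superdiagonal, each of these groups forms a single Jordan block.

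With $u=1+\lambda+\dots+\lambda^d$, let
$$
P=\Big(I_{d+1}\otimes\lambda^a\big(F_g\oplus(1-\lambda)\big)\Big)\oplus u,\qquad n=(d+1)(q+1)+1 .
$$
Define $P^0$ in the same way from $F_f$, so that $\|P^0-P\|=\delta^q$. Set $\kappa_j=\nu_j(P^0)$ and $\kappa'_j=\nu_j(\operatorname{rev}P)$. Then
$$
\kappa_s+\kappa'_t=(d+1)\big((a+b)(q+1)+k+l\big)=d(n-1).
$$
Hence a regular member of $\mathcal Z\cap\mathcal I$ has at most $d$ finite nonzero eigenvalues.

Now put $\lambda=1+\delta\zeta$ with $|\zeta|\le1/2$. If $U$ is the upper shift matrix, then
$$
F_g(\lambda)/\delta=\operatorname{diag}(1,\dots,1,g(1))+\zeta U+O(\delta).
$$
The smallest singular value of this matrix is at least $1/2-O(\delta)$. So, for small $\delta$, we have $\sigma_{\min}(P(\lambda))\ge\delta/4$ on the circle $|\lambda-1|=\delta/2$. Inside the circle $\det P$ has exactly $d+1$ zeros, which come from the blocks $1-\lambda$.

If $\|Q-P\|\le c\delta$, every polynomial on the segment from $P$ to $Q$ is invertible on this circle. By the argument principle, $Q$ is regular and has $d+1$ eigenvalues inside it. Thus $Q\notin\mathcal Z\cap\mathcal I$. This proves both lower bounds. It remains to divide $P$ and $P^0$ by $\|P\|$, which lies between $1$ and $1+O(\delta)$. $\square$

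**Remark 3.** The joint structure in this proof does occur for regular polynomials. To see this, replace $F_g\oplus(1-\lambda)$ by the direct sum of a Jordan block of size $k$ at zero and one of size $l$ at infinity. The case $q=2$, with all $\alpha_i=1$, also shows that the square root in Theorem 2 is sharp.

### 5.2 Failure of strong and column-wise bounds

In the next construction, the structure at zero forces a shared coefficient to have high rank. The structure at infinity forces the same coefficient to have low rank.

**Theorem 4.** *Let $d\ge2$, $s,t\ge1$, $s+t\ge d+2$ and $\max(s,t)\ge3$; the last condition is automatic if $d\ge3$. There are a dimension $n\le2d+1$, sets $\mathcal Z,\mathcal I$ of depths $s,t$, and, for all small $\beta>0$, regular polynomials $P$ with the following property. In both the strong and the column-wise measure, $P$ is within $\beta^2$ of each of $\mathcal Z$ and $\mathcal I$, but its distance to $\mathcal Z\cap\mathcal I$ is at least $c$.*

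*Proof.* By reversal we may assume $s\ge3$. Since $\nu_j$ is nondecreasing in $j$, a set of one depth is also a set of any greater depth: repeat the last $\kappa_j$. So we may decrease $s$ and $t$ until $s+t=d+2$, keeping $s\ge3$ and $t\ge1$.

Put $p=s-1=d-t+1$, $r=t+1$ and $n=2r+1$. Then $2\le p\le d$ and $r\le d$. With $\mathbf 1=(1,\dots,1)^T\in\mathbb C^r$, define
$$
P(\lambda)=\begin{pmatrix}
1+\lambda^d&0&\lambda^p\mathbf 1^T\\
0&(1+\beta\lambda)I_r&\beta\lambda I_r\\
0&\beta\lambda^{p-1}I_r&0
\end{pmatrix},\qquad
\kappa_j=jr,\quad\kappa'_j=j(n-1).
$$
The determinant is $(1+\lambda^d)(-\beta^2\lambda^p)^r$, so $P$ is regular. The coefficients $P_p,\dots,P_d$ vanish outside the first row. Hence $P\in\mathcal I$.

Partition matrices into blocks of orders $r+1$ and $r$. If the leading block of $Q(0)$ is invertible, block elimination over power series shows that
$$
Q\in\mathcal Z\iff Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}\equiv0\pmod{\lambda^{p+1}}. \tag{11}
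$$
Let $P^0$ be obtained by placing $\beta^2\lambda^pI_r$ in the trailing block of $P$. Its Schur complement is $\beta^3\lambda^{p+1}(1+\beta\lambda)^{-1}I_r$, so $P^0\in\mathcal Z$. The altered columns of $P_p$ have norm one. Thus the perturbation has size at most $\beta^2$ in both measures.

Now suppose that $Q\in\mathcal Z\cap\mathcal I$ and $\|Q_i-P_i\|_2\le\eta\|P_i\|_2$ for all $i$, with $\eta$ small. The matrix $T_t(\operatorname{rev}Q)$ has rank at most $t$ and contains $Q_p$ as a block. Therefore
$$
\operatorname{rank}Q_p\le t. \tag{12}
$$

On the other hand, $Q_0=I_{r+1}\oplus0+O(\eta)$ has rank $r+1$, because $\nu_1(Q)\ge r$. Block elimination gives constant matrices $U,V=I+O(\eta)$ such that $\widehat Q=UQV$ has $\widehat Q_0=I_{r+1}\oplus0$. For $1\le i<p$ we have $\|P_i\|_2\le2\beta$, and hence $\widehat Q_i=P_i+O(\eta\beta)$.

The off-diagonal blocks of $\widehat Q$ have no constant term. So the coefficient of $\lambda^p$ in $\widehat Q_{21}\widehat Q_{11}^{-1}\widehat Q_{12}$ is a sum of products of two or more blocks of $\widehat Q_1,\dots,\widehat Q_{p-1}$. By (11),
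$$
(\widehat Q_p)_{22}=\sum_{i=1}^{p-1}(\widehat Q_i)_{21}(\widehat Q_{p-i})_{12}+O(\beta^3)
=\beta^2\big(I_r+O(\eta+\beta)\big).
$$
For $\eta,\beta\le c$ this block is invertible. Then $\operatorname{rank}Q_p\ge r=t+1$, contradicting (12).

Hence $\operatorname{dist}_{\rm str}(P,\mathcal Z\cap\mathcal I)\ge c$. The column-wise bound follows from $\operatorname{dist}_{\rm str}\le\sqrt n\operatorname{dist}_{\rm col}$. $\square$

**Remark 4.** The failure is not caused by asking for too many eigenvalues, since $\kappa_s+\kappa_t'=(d+2+t)r\le dn$. For a quartic with three steps at each end, the example has order $9$.

## 6 Concluding remarks

Rank decisions at zero and at infinity can always be justified separately if they take at most $d+1$ steps in total. Beyond that point, the worst-case weak backward error has exact order $\varepsilon^{1/(s+t-d)}$, with constants independent of the dimension. For $d\ge3$, the strong and column-wise errors can then be of order one, however small $\varepsilon$ is.

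For quartic solvers, this means that two initial steps at infinity remain compatible with up to three steps at zero. If more steps are taken, the inherited counts need a further check. Theorems 1 and 2 give sufficient conditions. These are statements about the best possible backward error; we have not analysed the rounding errors of any particular code.

Two cases are left open. One is whether (6) holds uniformly over log-concave weights when $s+t\ge d+3$. The other is the behaviour of the strong and column-wise measures in the low-degree cases not covered by Theorem 4.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] R. Byers, C. He, and V. Mehrmann. Where is the nearest non-regular pencil? *Linear Algebra Appl.*, 285:81–105, 1998. (Background on the distance $\sigma$ and on nearly singular pencils.)

[3] B. Das and S. Bora. Nearest matrix polynomials with a specified elementary divisor. arXiv:1911.01299, 2019.

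[4] F. M. Dopico, P. W. Lawrence, J. Pérez, and P. Van Dooren. Block Kronecker linearizations of matrix polynomials and their backward errors. *Numer. Math.*, 140:373–426, 2018.

[5] Z. Drmač and I. Šain Glibić. New numerical algorithm for deflation of infinite and zero eigenvalues and full solution of quadratic eigenvalue problems. *ACM Trans. Math. Software*, 46(4), 2020.

[6] Z. Drmač and I. Šain Glibić. An algorithm for the complete solution of the quartic eigenvalue problem. arXiv:1905.07013, 2019.

[7] A. Edelman and Y. Ma. Staircase failures explained by orthogonal versal forms. *SIAM J. Matrix Anal. Appl.*, 21:1004–1025, 2000.

[8] M. Gnazzo and L. Robol. Backward errors for multiple eigenpairs in structured and unstructured nonlinear eigenvalue problems. arXiv:2405.06327, 2024.

[9] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[10] S. Hammarling, C. J. Munro, and F. Tisseur. An algorithm for the complete solution of quadratic eigenvalue problems. *ACM Trans. Math. Software*, 39(3), 2013.

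[11] M. Karow and E. Mengi. Matrix polynomials with specified eigenvalues. *Linear Algebra Appl.*, 466:457–482, 2015.

[12] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[13] J. Pérez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285, 2026.

[14] F. Tisseur and M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. arXiv:2001.05281, 2020.

[15] P. Van Dooren. The computation of Kronecker's canonical form of a singular pencil. *Linear Algebra Appl.*, 27:103–140, 1979.

[16] P. Van Dooren and P. Dewilde. The eigenstructure of an arbitrary polynomial matrix: computational aspects. *Linear Algebra Appl.*, 50:545–579, 1983.
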